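# Random Conic Sampling for Spectrahedra: Samples and Volumes in Õ(d√m) Iterations from the Center

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, Random Conic Sampling, that draws random points from the feasible set of a semidefinite program (SDP) and estimates its volume. Each iteration draws Gaussian vectors whose covariance is the current iterate, as in Random Conic Pursuit, and then redraws the iterate from its posterior given those vectors. Consider any bounded, strictly feasible spectrahedron of $d\times d$ matrices defined by $m$ linear equations. Given its analytic center, the algorithm returns a nearly uniform point in $\tilde O(d\sqrt m)$ iterations, and the volume to relative error $\epsilon$ in $\tilde O(d\sqrt m/\epsilon^2)$ iterations. In exact arithmetic, an iteration costs as much as one dense interior point iteration, up to logarithmic factors. No warm start, rounding or condition number is involved. When the body has dimension of order $d^2$, the earlier bounds known to us require at least $d^3$ steps per sample. The result extends to linear inequalities, several blocks, and densities exponential in a linear objective.

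## 1 Introduction

Correlation matrices, kernel matrices and quantum states are all described by linear conditions on a positive semidefinite (PSD) matrix. Semidefinite programming finds the best matrix in such a set, called a spectrahedron. Bayesian inference and integration require a typical matrix, or the size of the set.

The known costs of these tasks are far apart. Interior point methods optimize over $d\times d$ matrices in about $\sqrt d$ iterations [23]. The random walks analyzed so far take $d^3$ steps or more when the body has dimension of order $d^2$ (see Section 5).

Kleiner, Rahimi and Jordan [14] proposed a simple way to explore the PSD cone. Their solver, Random Conic Pursuit, moves greedily along rank one matrices $xx'$, where $x$ is Gaussian with covariance essentially equal to the current iterate. Their analysis left three matters open: inequality constraints, equality constraints, and a possibly severe dependence on dimension and conditioning. We keep their rule for drawing $x$ and replace the greedy move by a posterior draw. All three matters can then be settled for the resulting Markov chain, which turns out to be a very fast sampler.

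Let $\mathbb S$ be the space of block-diagonal real symmetric matrices with blocks $X_j$ of order $d_j$. Its dimension is $N=\sum_j d_j(d_j+1)/2$. For linearly independent $A_1,\dots,A_m\in\mathbb S$, with $1\le m<N$, we consider the distribution

$$\mu^*(dX)=\frac{e^{-\operatorname{tr}(CX)}}{Z^*}\,dX\quad\text{on}\quad \mathcal F=\{X\succ0:\ \operatorname{tr}(A_iX)=b_i,\ i=1,\dots,m\}. \tag{1}$$

Here $dX$ is $(N-m)$-dimensional Lebesgue measure. We assume that $\mathcal F$ is nonempty and that $Z^*<\infty$. When $C=0$, $\mu^*$ is uniform and $Z^*$ is the volume. A linear inequality is written as an equation with a slack block of order one.

Starting from a suitably weighted analytic center, we sample from (1) in $\tilde O(\sqrt{mN})$ iterations and estimate $Z^*$ in $\tilde O(\sqrt{mN}/\epsilon^2)$ iterations. The notation hides powers of $\log(N/\epsilon)$ only. For one block, $\sqrt{mN}=O(d\sqrt m)$. In particular, when $m\ll N$, constant-accuracy volume estimation takes fewer iterations than the body has dimensions.

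Three facts lead to this bound.

1. The Fisher information of $\mathcal N(0,X)$ is the Hessian of $-\frac12\log\det X$. Adding a small multiple of this barrier to the target therefore gives a spectral gap, whatever the constraints are.
2. Under $m$ constraints, the barrier fluctuates by only $\tilde O(\sqrt{mN})$. A multiple of about $1/\sqrt{mN}$ can therefore be removed by rejection.
3. The posterior can be sampled accurately with polylogarithmically many gradient evaluations.

## 2 Random Conic Sampling

Put $w_j=(d_j+1)/2$ and $\tau(X)=\sum_jw_j\operatorname{tr}X_j$. We give $\mathbb S$ the inner product $\langle X,Y\rangle=\tau(XY)$, with norm $\|\cdot\|$. Gradients, volumes and standard Gaussians on $\mathbb S$ refer to this inner product from now on. Note that $\tau(I)=N$ and $\|X\|_{\rm op}\le\|X\|$.

The *center* $X_c$ is the minimizer of $\operatorname{tr}(CX)-\tau(\log X)$ over $\mathcal F$. It exists because $Z^*<\infty$ forces $\operatorname{tr}(CX)$ to grow linearly at infinity in $\mathcal F$. For one block it lies on the central path, and for $C=0$ it is then the analytic center.

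We substitute $X_c^{1/2}XX_c^{1/2}$ for $X$. By the optimality condition at $X_c$, the problem becomes

$$\mu^*\propto e^{-\tau(X)}\,1_{X\succ0}\quad\text{on}\quad L=\{X:\ P(X-I)=0\}, \tag{2}$$

where $P$ is an orthogonal projector of rank $m$. This changes $Z^*$ by an explicit factor, computed from $X_c$ and the Gram determinants of the constraints. We work with (2) and write $Z^*$ for its normalizing constant.

Define a barrier and a penalty by

$$\Phi(X)=\tau(X-\log X-I),\qquad U(X)=\tfrac12\|P(X-I)\|^2 .$$

Both are convex and nonnegative, and both vanish at $I$. For $a,\beta\ge0$, define a distribution on the whole positive definite cone by

$$\mu_{a,\beta}=\frac{e^{-V_{a,\beta}}}{Z_{a,\beta}},\qquad V_{a,\beta}(X)=\tau(X)+a\,(\Phi(X)-\phi_0)+\beta\,U(X). \tag{3}$$

The constant $\phi_0$ is the mean of $\Phi$ under $\mu_{0,0}$. When $\beta=0$, the blocks are independent Wishart matrices with mean $I$ and $(1+a)(d_j+1)$ degrees of freedom. Thus $\mu_{a,0}$ can be sampled exactly, and $Z_{a,0}$ and $\phi_0$ have closed forms. When $a=0$ and $\beta$ is large, (3) approximates (2).

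The algorithm first hardens the constraints and then removes the barrier. Fix $\epsilon\in(0,1/2)$ and a large absolute constant $c_0$, and set

$$\ell=\lceil c_0\log(N/\epsilon)\rceil,\quad \eta=e^{-\ell},\quad \nu=\ell^4,\quad n=m\ell^3,\quad a_0=\sqrt{m/N},\quad \beta_*=2^{4\ell}.$$

The pair $(a,\beta)$ follows the polygonal path

$$(a_0,0)\to(a_0,1)\to(a_0,2)\to(a_0,4)\to\dots\to(a_0,\beta_*)\to(0,\beta_*).$$

We cut each segment into $n$ equal steps. This gives points $(a_i,\beta_i)$ for $0\le i\le S=(4\ell+2)n$, with corresponding $\mu_i$, $V_i$ and $Z_i$.

---

**Algorithm 1:** Random Conic Sampling (one run)

**Input:** a problem of the form (2); an accuracy $\epsilon$
**Output:** matrices $X^{(0)},\dots,X^{(S-1)}$

Draw $X$ from the Wishart law $\mu_0$ and set $X^{(0)}\leftarrow X$
**for** $i\leftarrow1$ **to** $S-1$ **do**
&emsp;**repeat** $\lceil4\nu\ell/a_i\rceil$ **times**
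&emsp;&emsp;For each block $j$, draw $\nu(d_j+1)$ vectors $x\sim\mathcal N(0,X_j)$, and let $Y_j$ be the average of the $xx'$
&emsp;&emsp;Redraw $X$ [by the method of Section 4.3] from the density proportional to

$$\mu_i(X)\,\exp\big(-\nu\,\tau(\log X+X^{-1}Y)\big) \tag{4}$$

&emsp;Set $X^{(i)}\leftarrow X$
**end**

---

An *iteration* is one pass through the inner loop. The second factor in (4) is the likelihood of the sampled vectors. Hence (4) is the posterior of $X$, and an exact iteration preserves $\mu_i$ without a Metropolis filter.

Let $g_i=e^{V_i-V_{i+1}}$ and $\bar g_i=\min(g_i,3)$. The runs are used in two ways.

- **Sampling.** Accept $X=X^{(S-1)}$ with probability $\bar g_{S-1}(X)/3$, and return its projection $X-P(X-I)$. Try at most $10\ell$ independent runs. Return $I$ if all are rejected or the projection is not positive definite.
- **Volume.** Make $M=\Theta(\ell/\epsilon^2)$ independent runs, and let $\hat\rho_i$ be the average of $\bar g_i(X^{(i)})$ over them. Return $(\beta_*/2\pi)^{m/2}Z_0\prod_{i<S}\hat\rho_i$.

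## 3 Applications

The counts below follow from Theorem 1. They are for one sample, given the center. Estimating the volume or normalizing constant multiplies each by $\epsilon^{-2}$. We report no experiments.

### 3.1 Correlation Matrices

The constraints $X_{ii}=1$ have $m=d$. For any $C$, the density proportional to $e^{-\operatorname{tr}(CX)}$ is sampled in $\tilde O(d^{3/2})$ iterations. This includes the Gibbs distribution of the MaxCut SDP at every temperature.

### 3.2 Density Matrices

Consider real density matrices with prescribed values of $m-1$ observables, and suppose that a positive definite one exists. A uniform sample takes $\tilde O(d\sqrt m)$ iterations.

### 3.3 Inequality Constraints

For one matrix under $m$ linear equations or inequalities, $N=O(d^2+m)$, and the count is $\tilde O(d\sqrt m+m)$. Maximum variance unfolding gives an example: fix one point at the origin, and impose positive upper bounds on distances along a connected graph with $O(d)$ edges. The feasible kernel matrices are sampled in $\tilde O(d^{3/2})$ iterations.

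## 4 Analysis

We count operations in exact real arithmetic. Elementary functions, the gamma and digamma functions, and uniform, Gaussian and gamma variates have unit cost. A symmetric eigendecomposition of order $k$ costs $O(k^3)$. Let

$$W=m\sum_jd_j^3+m^2N,$$

the usual cost of one dense interior point iteration.

**Theorem 1** (Complexity of sampling and volume). *Consider (1) with $1\le m<N$ independent constraints, $\mathcal F\neq\emptyset$ and $Z^*<\infty$, and suppose that the center is given.*

*(a) In $O(\ell^{10}\sqrt{mN})$ iterations, Random Conic Sampling returns a point of $\mathcal F$ whose law is within total variation distance $\epsilon$ of $\mu^*$.*

*(b) In $O(\ell^{10}\sqrt{mN}/\epsilon^2)$ iterations, it returns a number that lies in $[(1-\epsilon)Z^*,(1+\epsilon)Z^*]$ with probability at least $3/4$.*

*Each iteration takes $W\ell^{O(1)}$ operations.*

We prove the three facts from the introduction and then combine them. The letter $c$ denotes absolute constants that do not depend on $c_0$. We freely use that $\ell/\log N$ exceeds any required constant.

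### 4.1 The Spectral Gap

**Theorem 2** (Gap under arbitrary convex constraints). *Let $f$ be convex and $C^2$ on an open convex subset of the positive definite cone. Let $a>0$, and let $\mu\propto e^{-f-a\Phi}$ be a probability measure on that subset. For any integer $\nu\ge1$, the exact iteration with target $\mu$ has operator norm at most $\nu/(a+\nu)$ on the mean-zero functions in $L^2(\mu)$.*

*Proof.* Draw $X\sim\mu$, and draw $Y$ as in Algorithm 1. For bounded measurable $h$, the function $g(X)=\mathbb E[h(Y)\mid X]$ is smooth. Its derivative in a direction $E$ is the conditional covariance of $h(Y)$ with the score in that direction.

One vector from $\mathcal N(0,X_j)$ has Fisher information $\frac12\operatorname{tr}((X_j^{-1}E_j)^2)$. The score of the whole sample therefore has variance

$$\nu\,\tau((X^{-1}E)^2)=\nu\,\nabla^2\Phi(X)[E,E].$$

By the Cauchy–Schwarz inequality,

$$\langle\nabla g,(\nabla^2\Phi)^{-1}\nabla g\rangle\le\nu\operatorname{Var}(h\mid X).$$

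The Brascamp–Lieb inequality [3] states that $\operatorname{Var}g\le\mathbb E\langle\nabla g,(\nabla^2V)^{-1}\nabla g\rangle$ for a density $e^{-V}$ on a convex domain with $\nabla^2V\succ0$. Here $\nabla^2V\succeq a\nabla^2\Phi$, so

$$\operatorname{Var}g\le\frac\nu a\,\mathbb E\operatorname{Var}(h\mid X)=\frac\nu a\,(\operatorname{Var}h-\operatorname{Var}g).$$

Thus $Q:h\mapsto g$ satisfies $\|Q\|^2\le\nu/(a+\nu)$ on mean-zero functions. The Markov operator of the iteration is $QQ^*$. □

The bound depends on neither the dimension nor the constraints. This is what matching the sampling covariance to the iterate achieves: the Fisher metric of the sample is a multiple of the barrier metric.

### 4.2 A Thin Shell for the Barrier

The gap is useful only if $a$ need not be very small. The next theorem shows that $a\approx1/\sqrt{mN}$ is already small enough.

**Theorem 3** (Thin shell). *Let $0\le a\le a_0$ and $0\le\beta\le\beta_*$. Under $\mu_{a,\beta}$, each of the events*

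$$\beta U>3m\ell\qquad\text{and}\qquad|\Phi-\phi_0|>\ell^2\sqrt{mN}$$

*has probability at most $\eta$.*

*Proof.* We first compare $\mu_{a,\beta}$ with the Wishart law. Under $\mu_{a,0}$, the $m$-dimensional vector $F=P(X-I)$ has mean zero and covariance $I/(1+a)$. Its density $p$ is log-concave, being a marginal of a log-concave density.

Fradelizi's inequality [9] gives $\sup p\le e^mp(0)$ for every centered log-concave density on $\mathbb R^m$. Consequently $p(\theta z)\ge p(0)^{1-\theta}p(z)^\theta\ge e^{-m}p(z)$ for $0\le\theta\le1$. Take $\theta=\beta_*^{-1/2}$. A change of variables and Jensen's inequality give

$$\mathbb E_{a,0}\,e^{-\beta U}\ge\theta^me^{-m}\,\mathbb E_{a,0}\,e^{-\|F\|^2/2}\ge\theta^me^{-3m/2}\ge e^{-2m\ell}.$$

Hence

$$\mu_{a,\beta}\le e^{2m\ell-\beta U}\mu_{a,0}, \tag{5}$$

which proves the first assertion.

Next we exclude very small eigenvalues. The map $X\mapsto(1-\theta)X+\theta I$ sends the cone onto $\{X\succ\theta I\}$. It does not increase $\Phi$ or $U$, and it increases $\tau$ by at most $\theta N$. Therefore

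$$\mu_{a,\beta}(X\succ\theta I)\ge(1-\theta)^Ne^{-\theta N}\ge1-2\theta N. \tag{6}$$

For $\theta=e^{-2\ell}$, the right side is at least $1-\eta/2$.

Now write $\det X_j=\prod_{i\le d_j}\gamma_{ji}$, where the $\gamma_{ji}$ are the squared diagonal entries of the Cholesky factor. Under $\mu_{a,0}$, Bartlett's decomposition makes them independent gamma variables. Their means satisfy $\bar\gamma_{ji}\le1$, and their shapes are

$$k_{ji}=aw_j+(d_j+2-i)/2\ge1.$$

In particular,

$$\sum_{j,i}w_j^2/k_{ji}\le2N\log(N+1)\le N\ell. \tag{7}$$

For a gamma variable of shape $k$ and mean $\bar\gamma$, Chernoff's bound gives

$$\Pr\Big(\log\frac\gamma{\bar\gamma}\ge t\Big)\le e^{-kt^2/2},\qquad \Pr\Big(\log\frac\gamma{\bar\gamma}\le-t\Big)\le e^{-k(e^{-t}-1+t)}\le e^{-kt^2/(2+t)}.$$

Put $\xi_{ji}=\max\{\log(\gamma_{ji}/\bar\gamma_{ji}),-2\ell\}$. After centering, $\xi_{ji}$ is subgaussian with variance proxy $c\ell/k_{ji}$. The truncation changes its mean by at most $e^{1-2\ell}$, and so changes the mean of $\sum w_j\xi_{ji}$ by at most one.

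By (7), $\sum w_j\xi_{ji}$ lies within $c\ell^{3/2}\sqrt{mN}$ of its mean, except with probability $e^{-4m\ell}$. The same is true of $\tau(X)$, which is a gamma variable of shape $(1+a)N$ and rate $1+a$. By (5), each of these two exceptional events has probability at most $e^{-2m\ell}$ under $\mu_{a,\beta}$.

Every $\gamma_{ji}$ is at least $\lambda_{\min}(X)$. Thus no truncation occurs when $X\succ e^{-2\ell}I$. Writing $\phi_a=\mathbb E_{a,0}\Phi$ and using (6), we obtain

$$\mu_{a,\beta}\big(|\Phi-\phi_a|>c\ell^{3/2}\sqrt{mN}\big)\le\eta.$$

Finally, $\operatorname{Var}\log\gamma_{ji}\le2/k_{ji}$ and $\operatorname{Var}\tau(X)\le N$ under $\mu_{a,0}$. By (7),

$$|d\phi_a/da|=\operatorname{Var}_{a,0}\Phi\le cN\ell.$$

So $|\phi_a-\phi_0|\le ca_0N\ell=c\ell\sqrt{mN}$, and the second assertion follows. □

### 4.3 Drawing from the Posterior

**Theorem 4** (Cost of an iteration). *Let $0\le a\le1$ and $\beta\ge0$. Given $Y$, one can produce in $W\ell^{O(1)}$ operations an approximate draw from the posterior (4) with prior $\mu_{a,\beta}$. Its total variation error, averaged over $X\sim\mu_{a,\beta}$ and the resulting $Y$, is $O(\eta)$.*

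We modify the posterior outside a small operator norm ball and apply Hamiltonian Monte Carlo. The main difficulty is to show that the trajectories are smooth, since projection onto the constraints can greatly enlarge operator norms. Lemma 1 resolves this by using stationarity.

We use three published facts.

- **(F1)** A density $e^{-V}$ on a Euclidean space with $\nabla^2V\succeq I/2$ is the image of the standard Gaussian under a $\sqrt2$-Lipschitz map [4].
- **(F2)** Let $f$ be a locally Lipschitz map between Euclidean spaces whose derivative grows at most polynomially. Let $g,g'$ be independent standard Gaussians. For every seminorm and every $p\ge1$, we have $\mathbb E\|f(g)-\mathbb Ef(g)\|^p\le(\pi/2)^p\,\mathbb E\|Df(g)g'\|^p$ [24].
- **(F3)** Chebyshev interpolation of degree $D$ has norm $O(\log D)$ on continuous functions. On an interval of length at most two, its error for smooth $f$ is at most $2(D-k)^{-k}\int|f^{(k+1)}|$, for $1\le k<D$ [27, Theorems 7.2 and 15.2]. Both statements extend to vector-valued functions by applying linear functionals.

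**Reduction to a perturbed Gaussian.** Write $T(H)=Y^{1/2}HY^{1/2}$ and $X=T(I+H)$. The nonquadratic part of the posterior potential is $\tau(\varphi(H))$, where

$$\varphi(h)=(\nu-a)\log(1+h)+\frac\nu{1+h}=\nu-ah+\frac{\nu+a}2h^2+r(h).$$

The remainder satisfies $|r(h)|\le2\nu|h|^3$ for complex $|h|\le1/2$.

All terms of the potential other than $\tau(r(H))$ form a quadratic with Hessian $(\nu+a)\mathrm{Id}+\beta\,TPT$. Let $H_0$ be its minimizer, and let $R$ be the inverse square root of its Hessian. Then $\|R\|\le\nu^{-1/2}$.

The Hessian is a multiple of the identity plus an operator of rank at most $m$. To compute $R$ and $H_0$, apply $T$ to an orthonormal basis of the range of $P$ and diagonalize the resulting $m\times m$ Gram matrix. This costs $O(W)$, after which applying $R$ costs $O(mN)$.

Set $\delta=1/\ell$ and $q=4\ell$. Let $\chi$ be the standard cutoff built from $e^{-1/t}$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. It satisfies $|\chi^{(k)}|\le c^{k+1}(k!)^2$. Define

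$$\tilde r(h)=r(h)\chi(h/\delta),\qquad \Psi(z)=\tau\big(\tilde r(H_0+Rz)\big),\qquad \tilde p(z)\propto e^{-\|z\|^2/2-\Psi(z)}.$$

With $H=H_0+Rz$, the density $\tilde p$ is proportional to the posterior on $\{\|H\|_{\rm op}\le\delta\}$. The gradient $\nabla\Psi=R\,\tilde r'(H)$ costs $O(W)$ to evaluate.

Introduce the seminorm $\|v\|_*=\|Rv\|_{\rm op}/\delta$. We claim that, with $\Omega=cq^2$ and for $0\le k\le q$,

$$\|\nabla\Psi\|\le c\sqrt N,\qquad \big\|D^k\nabla^2\Psi[v_1,\dots,v_k]\big\|\le c\delta\,\Omega^k\prod_{i=1}^k\|v_i\|_*. \tag{8}$$

To see this, write $\tilde r(h)=\nu\delta^3\zeta(h/\delta)$. The function $\zeta$ is supported in $[-2,2]$. Cauchy's estimates for $r$ give $|\zeta^{(k)}|\le c^{k+1}(k!)^2$. The first bound in (8) follows because $\sqrt\nu\,\delta^2=1$.

Integration by parts gives $\int|\omega|^{k+2}|\hat\zeta(\omega)|\,d\omega\le c^{k+1}(k!)^2$. Duhamel's formula gives

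$$\big\|D^{k+1}e^{i\omega H}[E,E_1,\dots,E_k]\big\|\le|\omega|^{k+1}\,\|E\|\prod_i\|E_i\|_{\rm op}.$$

Inserting these two estimates in the Fourier representation of $\tilde r'(H)$ proves the second bound in (8). In particular, $\|\nabla^2\Psi\|\le c/\ell$, so (F1) applies to $\tilde p$.

Each block of a standard Gaussian $g\in\mathbb S$ has expected operator norm $O(\sqrt{d_j/w_j})=O(1)$. Gaussian concentration, a union bound over the blocks, and $R^2\preceq I/\nu$ therefore give

$$(\mathbb E\|g\|_*^q)^{1/q}\le\frac c\delta\sqrt{\frac{q+\log N}\nu}\le\frac13. \tag{9}$$

**Smoothness of trajectories.** Let $z(t)$ solve

$$\ddot z=-z-\nabla\Psi(z),\qquad z(0)\sim\tilde p,\qquad\dot z(0)\sim\mathcal N(0,I), \tag{10}$$

with independent initial data. The flow preserves their joint law.

**Lemma 1.** *For $1\le k\le q$ and every $t$, we have $\mathbb E\|z^{(k)}(t)\|\le3\sqrt N\,(cq^3)^k$.*

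*Proof.* By stationarity it suffices to consider $z_k=z^{(k)}(0)$. Stationarity also gives $\mathbb Ez_k=0$ for $k\ge1$. Differentiation under the expectation is justified because all derivatives of $\Psi$ are bounded, so those of $z(t)$ grow at most polynomially in the initial data.

Let $J(t)$ be the Jacobian of $z(t)$ with respect to the initial data. Then

$$\ddot J=-BJ,\qquad B(t)=I+\nabla^2\Psi(z(t)).$$

Write $J_k$ and $B_k$ for the $k$th time derivatives at zero. For a random variable $\xi$, let $[\xi]_k$ be its $L^{q/k}$ norm, with $[\xi]_0$ its supremum norm. These norms decrease with $k$. Hölder's inequality gives $[\xi\xi']_{k+k'}\le[\xi]_k[\xi']_{k'}$ whenever $k+k'\le q$. Put $j_k=[\,\|J_k\|\,]_k$, so that $j_0=j_1=1$.

Represent the initial data by (F1), and apply (F2) to the centered vector $z_k$. Conditionally on $g$, the vector on the right of (F2) is Gaussian with covariance at most $2\|J_k\|^2I$. Since $\pi/\sqrt2<3$, (9) gives

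$$[\,\|z_k\|_*\,]_k\le j_k,\qquad \mathbb E\|z_k\|\le3\sqrt N\,j_k\qquad(1\le k\le q). \tag{11}$$

We have $\|B_0\|\le2$. For $i\ge1$, Faà di Bruno's formula, (8) and (11) give

$$[\,\|B_i\|\,]_i\le\sum_{\mathcal P}\ \prod_{A\in\mathcal P}\Omega\,j_{|A|},$$

where the sum runs over partitions of $\{1,\dots,i\}$.

Let $s=1/(8\Omega)$ and $\sigma_k=\sum_{i=1}^kj_is^i/i!$. The exponential formula for partitions yields

$$\sum_{i=0}^k[\,\|B_i\|\,]_i\,\frac{s^i}{i!}\le2e^{\Omega\sigma_k}.$$

Since $J_{k+2}=-\sum_i\binom kiB_iJ_{k-i}$, we conclude that

$$\sigma_{k+2}\le s+2s^2e^{\Omega\sigma_k}(1+\sigma_k)\qquad(k+2\le q).$$

Now $\sigma_0=0$, $\sigma_1=s$ and $s\le1/8$. Induction gives $\sigma_k\le2s$ for all $k\le q$. Hence $j_k\le k!\,s^{-k}\le(cq^3)^k$, and (11) completes the proof. □

*Proof of Theorem 4.* We first show that $\tilde p$ is close to the posterior for most $Y$.

Under the joint law of $(X,Y)$, block $j$ of $X^{-1/2}YX^{-1/2}$ is the sample covariance of $\nu(d_j+1)$ standard Gaussian vectors. The singular values of a $k\times d$ standard Gaussian matrix, $k\ge d$, lie within $\sqrt d+t$ of $\sqrt k$ except with probability $2e^{-t^2/2}$ [7]. It follows that

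$$\|H\|_{\rm op}\le c\sqrt{\ell/\nu}\le\delta/2$$

except with probability $\eta^2$. By Markov's inequality, outside a set of $Y$ of probability $\eta$, the posterior gives this ball mass at least $1-\eta$.

Fix such a $Y$, and put $F(t)=\tilde p(\|H\|_{\rm op}\le t)$. The two densities are proportional on the ball of radius $\delta$, so

$$F(\delta)/F(\delta/2)\le1/(1-\eta).$$

Let $\mathsf N$ be the standard normal distribution function. By (F1) and Gaussian isoperimetry,

$$\mathsf N^{-1}(F(\delta))\ge\mathsf N^{-1}(F(\delta/2))+\ell/\sqrt8.$$

If $F(\delta/2)\le1/2$, log-concavity of $\mathsf N$ would make the ratio above at least $\mathsf N(1)/\mathsf N(0)>3/2$, which is impossible. Hence $F(\delta)\ge\mathsf N(\ell/\sqrt8)\ge1-\eta$. The posterior and $\tilde p$ are therefore within total variation distance $2\eta$.

It remains to sample from $\tilde p$, which we do for every $Y$. On $[0,\pi/2]$, the trajectory with initial position $x$ and velocity $v$ satisfies

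$$z(t)=x\cos t+v\sin t-\int_0^t\sin(t-u)\,\nabla\Psi(z(u))\,du. \tag{12}$$

Replace $u\mapsto\nabla\Psi(z(u))$ by its Chebyshev interpolant of degree $D=q^4$. The right side then defines a map on continuous paths with Lipschitz constant $O(\log D/\ell)\le1/4$. Apply this map $q$ times, starting from $x\cos t+v\sin t$. Call the resulting endpoint $\widehat{\mathcal M}(x,v)$.

Every computed path is $4/3$-Lipschitz in $x$. Because $\cos(\pi/2)=0$, the endpoint is $1/3$-Lipschitz in $x$. Let $e$ be the uniform interpolation error of $f(t)=\nabla\Psi(z(t))$ along the exact trajectory. By contraction and (8), the computed endpoint is within $c\sqrt N4^{-q}+4e/3$ of the exact one.

For the stationary initial data (10), we have $f=-z-\ddot z$. Lemma 1 and (F3), with $k=q-3$, give

$$\mathbb Ee\le c\sqrt N\,(cq^3)^q\,(q^4-q)^{-(q-3)}\le\sqrt N\,4^{-q}.$$

Start at zero and apply $\widehat{\mathcal M}$ a total of $q$ times, with fresh Gaussian velocities, to obtain $\hat z$. Couple this sequence to the exact chain that starts from $\tilde p$ and uses the same velocities. Its final point $z^*$ has law $\tilde p$.

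Under $\tilde p$, we have $\mathbb E\|z\|^2=N-\mathbb E\langle z,\nabla\Psi\rangle$. The initial expected distance is thus $O(\sqrt N)$. Each step divides the expected distance by three and adds $O(\sqrt N4^{-q})$. Hence

$$\mathbb E\|\hat z-z^*\|\le c\sqrt N\,3^{-q}\le\eta^4.$$

We output the matrix corresponding to $\hat z+\eta^2g$, with $g$ standard Gaussian. If it is not positive definite, we output $Y$.

The laws of $\hat z+\eta^2g$ and $z^*+\eta^2g$ are within total variation distance $\eta^2$. Translating $\tilde p$ by a vector $u$ changes it by at most $\|u\|\,\mathbb E\|z+\nabla\Psi\|\le c\sqrt N\|u\|$. So $z^*+\eta^2g$ is within $cN\eta^2\le\eta$ of $\tilde p$.

The procedure uses $O(q^2D)=O(\ell^6)$ gradients and $N\ell^{O(1)}$ other operations. □

### 4.4 Proof of Theorem 1

**Iteration count.** The phases with $a_i=a_0$ take $O(\ell n\cdot\nu\ell/a_0)$ iterations. The last segment takes

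$$O\Big(\sum_{k=1}^{n-1}\frac{\nu\ell n}{a_0k}\Big)$$

iterations. Since $n/a_0=\ell^3\sqrt{mN}$, one run takes $O(\ell^9\sqrt{mN})$ iterations. Theorem 4 bounds the cost of each.

**Consecutive distributions overlap.** On any one segment, $V_{i+1}-V_i=G/n$ for a fixed function $G$. It is $U$ on the first segment, $\beta U$ on the segment from $\beta$ to $2\beta$, and $-a_0(\Phi-\phi_0)$ on the last. Every distribution on the segment satisfies

$$\Pr(|G|>n)\le\eta. \tag{13}$$

After the first segment, this follows from Theorem 3. On the first, use the exponential tail of the norm of a log-concave vector. Since $\mathbb E_{a_0,0}U\le m/2$, it gives $\mu_{a_0,0}(U>m\ell^3)\le\eta$. Tilting by $e^{-\beta U}$ can only decrease this probability.

Let $\rho_i=Z_{i+1}/Z_i$. We have $\rho_i=\mathbb E_{\mu_i}g_i$ and $\rho_i^{-1}=\mathbb E_{\mu_{i+1}}g_i^{-1}$. By (13),

$$1/3\le\rho_i\le3.$$

The same bounds hold for half steps. Moreover, $d\mu_i/d\mu_{i+1}=\rho_i/g_i\le9$ outside a set of $\mu_i$-measure $\eta$.

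**Mixing.** First suppose that posterior draws are exact. Start phase $i$ from any nonnegative measure $\sigma\le\mu_{i-1}$. After we discard mass at most $\eta$, its density relative to $\mu_i$ is at most 9. By Theorem 2, the phase contracts the mean-zero part of that density by a factor $e^{-2\ell}$. Thus, writing $\mathcal K_i$ for the kernel of the phase and $|\sigma|$ for total mass,

$$\big\|\sigma\mathcal K_i-|\sigma|\,\mu_i\big\|_{\rm TV}=O(\eta). \tag{14}$$

By induction, $X^{(i)}$ is within $O(S\eta)$ of $\mu_i$. Next let $u,u'$ be bounded by an absolute constant. Applying (14) to multiples of the positive and negative parts of $u\mu_i$ gives

$$\mathbb E\,u(X^{(i)})\,u'(X^{(i')})=\mathbb E_{\mu_i}u\;\mathbb E_{\mu_{i'}}u'+O(S\eta)\qquad(i<i'). \tag{15}$$

During phase $i$, the law of each exact iterate is at most $9\mu_i$ plus a measure of mass $O(S\eta)$. Theorem 4 therefore couples the implemented and exact runs so that each iteration causes a first disagreement with probability $O(S\eta)$. Both $S$ and the total number of iterations are polynomial in $N$, $\ell$ and $1/\epsilon$. For large $c_0$, all runs agree except with probability $\epsilon/100$. We may therefore analyze exact runs.

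**Removing the penalty.** Put $p_0(X)=e^{-\tau(X)}1_{X\succ0}$. Let $z$ lie in the range of $P$, and let $\theta=\|z\|$. For $X\in L$, both $p_0(X+z)$ and $p_0(X)$ lie between

$$e^{-N\theta-\tau(X)}\,1_{X\succ\theta I}\qquad\text{and}\qquad e^{N\theta-\tau(X)}\,1_{X\succ-\theta I}.$$

Dilate $L$ about $I$ by the factors $1\mp\theta$, as in (6). The integral of the lower function is at least $(1-3N\theta)Z^*$, which is trivial when $\theta\ge1$. The integral of the upper function is at most $e^{3N\theta}Z^*$. Hence

$$\int_L|p_0(X+z)-p_0(X)|\,dX\le2\,(e^{3N\|z\|}-1)\,Z^*. \tag{16}$$

Average over $z\sim\mathcal N(0,P/\beta_*)$. The right side becomes $O(N\sqrt{m/\beta_*})\,Z^*\le\eta Z^*$. Consequently,

$$\big|(\beta_*/2\pi)^{m/2}Z_S-Z^*\big|\le\eta Z^*, \tag{17}$$

and the projection of $\mu_S$ onto $L$ is within $O(\eta)$ of $\mu^*$.

**Part (a).** By (13), the measure $\bar g_i\mu_i$ differs from $g_i\mu_i=\rho_i\mu_{i+1}$ by mass at most $\rho_i\eta$. Each run is therefore accepted with probability at least $1/10$. An accepted point is within $O(S\eta)$ of $\mu_S$, and all $10\ell$ runs are rejected with probability at most $\eta$. Projecting onto $L$ proves (a).

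**Part (b).** Let $u_i=\bar g_i/\rho_i-1$. Then $|u_i|\le9$ and $|\mathbb E_{\mu_i}u_i|\le\eta$. Since $1/3\le\rho_i\le3$, we also have

$$|u_i|\le4\,\big|\sqrt{g_i/\rho_i}-1\big|.$$

Let $Z_{i+1/2}$ be the normalizing constant at the midpoint of step $i$. Then

$$\mathbb E_{\mu_i}u_i^2\le32\Big(1-\frac{Z_{i+1/2}}{\sqrt{Z_iZ_{i+1}}}\Big)\le16\Big(\log\frac{Z_{i+1}}{Z_{i+1/2}}-\log\frac{Z_{i+1/2}}{Z_i}\Big).$$

Along a segment, $\log Z$ is convex. Its half-step increments are therefore nondecreasing, and they lie in $[-\log3,\log3]$. The sum over one segment is at most $32\log3$, so $\sum_i\mathbb E_{\mu_i}u_i^2=O(\ell)$.

Put $\hat u_i=\hat\rho_i/\rho_i-1$. By (15) and independence of the $M$ runs,

$$\mathbb E\Big(\sum_i\hat u_i\Big)^2+\mathbb E\sum_i\hat u_i^2=O(\ell/M+S^3\eta)\le\epsilon^2/400,$$

when $M$ is a sufficiently large multiple of $\ell/\epsilon^2$. With probability at least $24/25$, both $|\sum\hat u_i|\le\epsilon/4$ and $\sum\hat u_i^2\le\epsilon^2/16$. On that event,

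$$\Big|\log\prod_i(1+\hat u_i)\Big|\le\epsilon/3.$$

Since $Z_0\prod_i\rho_i=Z_S$, (17) proves (b). □

An approximate center is enough. Suppose that $\Lambda=C+\sum_iy_iA_i\succ0$, and normalize using the matrix with blocks $w_j\Lambda_j^{-1}$. The objective is then exactly $\tau(X)$ plus a constant on $L$. If $I$ is within distance $\eta$ of $L$, run the algorithm on the parallel affine space through $I$ and translate back. By (16), this adds error $O(N\eta)$.

Finding such a point is a standard path-following problem for a barrier of parameter $N$ [23]. Its cost, which depends logarithmically on conditioning, is not included in Theorem 1.

## 5 Related Work

Our iteration takes its sampling rule from Random Conic Pursuit [14]. It differs in drawing a batch of vectors and in using a posterior draw in place of optimization over a two-dimensional cone. Our theorems make no claim about the original greedy solver.

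Hit-and-Run and the ball walk apply to every convex body [20, 6, 16]. The bounds known to us are at least quadratic in the dimension $k=N-m$, even after rounding. For one block and $m\le N/2$, this means at least $d^4$ steps, although a step can be cheaper than one of ours. Gaussian cooling estimates the volume of a well-rounded body with $\tilde O(k^3/\epsilon^2)$ membership queries [6].

Dikin walks use the barrier and avoid rounding. Narayanan [22] extended them to semidefinite constraints. Kook and Vempala [15] combined them with annealing and treated the PSD cone with linear inequalities, with step counts of order at least $d^4$. Gu, Kuang, Ma, Song and Zhang [13] give $\tilde O(kd)$ steps from a warm start for spectrahedra. That is $\tilde O(d^3)$ when $m\le N/2$, and it is below our count only when $k$ is at most about $d$.

For polytopes, Lee and Vempala [19] combined Riemannian Hamiltonian Monte Carlo with annealing of the barrier weight, an idea we also use. The closest recent work is that of Gu, Shi, Tian and Yang [12], who sample polytopes using a Poincaré inequality in the barrier metric and a cooling scheme. Theorem 1 includes polytopes, but we claim no improvement for them when $m$ is comparable to $N$.

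Alternating an artificial observation with a posterior draw is data augmentation [26]. The proximal sampler [17, 5] and its non-Euclidean versions [10, 11] apply this principle to log-concave sampling. Theorem 2 is a counterpart of their mixing bounds in which the unknown is a covariance matrix.

Contraction of Hamiltonian Monte Carlo [21] and its integration by polynomial collocation [18] are established techniques. Lemma 1 supplies the derivative estimates needed under arbitrary matrix constraints. The telescoping variance estimate in Section 4.4 follows the use of convexity of $\log Z$ in adaptive annealing [25].

Finally, Barvinok and Hartigan [1] and Barvinok and Rudelson [2] approximate volumes of polytopes by conditioning a maximum entropy distribution. Doğan, Leake and Ravichandran [8] use the Wishart analogue to obtain asymptotic volume formulas for certain spectrahedra. We use the same reference distribution to control the barrier on every instance.

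## 6 Conclusion

Drawing Gaussian vectors with the current iterate as covariance leads to a sampler for every bounded, strictly feasible spectrahedron. From the center, a sample takes $\tilde O(\sqrt{mN})$ iterations and a volume estimate takes $\tilde O(\sqrt{mN}/\epsilon^2)$, independently of conditioning. The guarantees are for exact arithmetic, and their logarithmic factors are large and have not been optimized. We do not know whether $\sqrt{mN}$ is the best possible count. A thin shell of width $\tilde O(\sqrt N+m)$ in Theorem 3 would be a natural route to improving it.

## References

[1] A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 2010.

[2] A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. *Israel Journal of Mathematics*, 2024.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 1976.

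[4] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 2000.

[5] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022.

[6] B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM Journal on Computing*, 2018.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

[8] M. L. Doğan, J. Leake, and M. Ravichandran. Deterministic approximation algorithms for volumes of spectrahedra. Preprint, 2022.

[9] M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 1997.

[10] S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. In *COLT*, 2023.

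[11] A. Gu, B. Shi, and K. Tian. Functional stochastic localization. Preprint, 2026.

[12] A. Gu, B. Shi, K. Tian, and H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.

[13] Y. Gu, N. L. Kuang, Y.-A. Ma, Z. Song, and L. Zhang. Log-concave sampling from a convex body with a barrier: a robust and unified Dikin walk. In *NeurIPS*, 2024.

[14] A. Kleiner, A. Rahimi, and M. I. Jordan. Random conic pursuit for semidefinite programming. In *NIPS*, 2010.

[15] Y. Kook and S. Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. In *COLT*, 2024.

[16] Y. Kook and S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.

[17] Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

[18] Y. T. Lee, Z. Song, and S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. Preprint, 2018.

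[19] Y. T. Lee and S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. In *STOC*, 2018.

[20] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

[21] O. Mangoubi and A. Smith. Mixing of Hamiltonian Monte Carlo on strongly log-concave distributions: continuous dynamics. *Annals of Applied Probability*, 2021.

[22] H. Narayanan. Randomized interior point methods for sampling and optimization. *Annals of Applied Probability*, 2016.

[23] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[24] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

[25] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM*, 2009.

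[26] M. A. Tanner and W. H. Wong. The calculation of posterior distributions by data augmentation. *Journal of the American Statistical Association*, 1987.

[27] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
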